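# Annealed Mean Shift: Convergence for Tame Kernels and Bandwidth Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for the mean shift procedure is extended to a bandwidth that changes at every iteration. The kernel profile is assumed convex and nonincreasing with finite slope at the origin, and the bandwidth is assumed to have a finite positive limit. We prove that the iterates converge to a stationary point of the limiting density estimate whenever the profile and the schedule are tame, i.e., definable in a common o-minimal structure. This covers analytic and piecewise polynomial profiles, with or without corners, and schedules built from powers, exponentials and logarithms. The bandwidth may settle arbitrarily slowly, and the stationary points need not be isolated. The path has finite length if the density at its limit is positive. Monotonicity of the schedule cannot replace tameness: for a certain piecewise polynomial profile and planar data set, rounding a power law to powers of two destroys convergence. The positive result is derived from a finite length theorem for ascent methods on time dependent tame functions with Lipschitz gradient.

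**Keywords:** mean shift; convergence; annealing; bandwidth schedule; o-minimal structure; time dependent gradient method

## 1 Introduction

The bandwidth of a mode seeking procedure serves two conflicting purposes. A wide kernel lets the search pass over insignificant peaks, while a narrow one is needed to locate a peak accurately. A natural compromise is to reduce the bandwidth during the search, as in annealed mean shift [20] and graduated nonconvexity [3]. Each iteration then climbs a different function, and the guarantees obtained for a fixed bandwidth no longer apply.

The mean shift procedure is due to Fukunaga and Hostetler [11]. Comaniciu and Meer [5, Theorem 1] stated that for a fixed bandwidth and a convex, decreasing profile, both the iterates and their density values converge. Their argument for the iterates bounds the squared norm of a sum by the sum of the squared norms, and is therefore invalid [17].

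Convergence was later proved under additional assumptions: finitely many stationary points [17], one-dimensional data [1], the Epanechnikov kernel [12], analytic kernels [21], and positive definite kernels with a large bandwidth [18]. The closest earlier result is that of Yamasaki and Tanaka [22]. They obtain a path of finite length for subanalytic kernels with a Lipschitz gradient and a convex, nonincreasing profile of finite slope. All these theorems keep the bandwidth fixed.

A changing bandwidth can be regarded as an error in the iteration for the final bandwidth $h_*$. The perturbation theorems based on the Łojasiewicz inequality [4, 10, 13] require such errors to be at least summable. They do not apply to $h_j=h_*+1/j$, or to the slower schedules typical of annealing. We will see that the obstacle is real, since a monotone schedule can keep the iterates oscillating forever.

Our approach replaces the requirement on the speed of the schedule by a requirement on its form. If the profile and the schedule are both tame, no rate is needed. In Section 2 the procedure is defined and the convergence theorem is stated, together with the counterexample and the general principle behind the proof. In Section 3 that principle is applied to changing kernels and data, and to vanishing regularization. The limits of the results are discussed in Section 4. The three theorems are proved in the Appendix.

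## 2 The Annealed Mean Shift Procedure

Let $\mathbf x_1,\dots,\mathbf x_n\in R^d$ be the data, with repetitions allowed. Throughout the paper a *profile* is a convex, nonincreasing function $k:[0,\infty)\to[0,\infty)$ with $k(0)>0$, with a finite right derivative at the origin, and with $k(x)\to0$ as $x\to\infty$.

Put $g=-k'$. At a corner of $k$, any value between the two one-sided values of $-k'$ is admissible for $g$. By convexity,

$$k(x')\ge k(x)+g(x)(x-x')\qquad x,x'\ge0. \tag{1}$$

For a bandwidth $h>0$ define

$$f_h(\mathbf y)=\frac{h^2}{2}\sum_{i=1}^n k\left(\frac{\|\mathbf y-\mathbf x_i\|^2}{h^2}\right),\qquad w_h(\mathbf y)=\sum_{i=1}^n g\left(\frac{\|\mathbf y-\mathbf x_i\|^2}{h^2}\right). \tag{2}$$

Up to a factor depending on $h$, the function $f_h$ is the kernel density estimate. A point $\mathbf y$ is *stationary* for $f_h$ if $\sum_i b_i(\mathbf x_i-\mathbf y)=\mathbf 0$ for some admissible values $b_i$ of $g(\|\mathbf y-\mathbf x_i\|^2/h^2)$. For a differentiable profile this means $\nabla f_h(\mathbf y)=\mathbf 0$.

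Given a *schedule* $h_1,h_2,\dots$ of positive bandwidths and a starting point $\mathbf y_1$, the procedure is

$$\mathbf y_{j+1}=\frac1{w_j}\sum_{i=1}^n \mathbf x_i\, g\left(\frac{\|\mathbf y_j-\mathbf x_i\|^2}{h_j^2}\right),\qquad w_j=w_{h_j}(\mathbf y_j). \tag{3}$$

If $w_j=0$ we set $\mathbf y_{j+1}=\mathbf y_j$. Summing (1) over the data gives the standard lower bound

$$f_{h_j}(\mathbf x)\ge f_{h_j}(\mathbf y_j)+\frac{w_j}{2}\left(\|\mathbf y_j-\mathbf y_{j+1}\|^2-\|\mathbf x-\mathbf y_{j+1}\|^2\right)\qquad \mathbf x\in R^d. \tag{4}$$

### 2.1 Tame Profiles and Schedules

An *o-minimal structure* is a collection of subsets of the spaces $R^m$ which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $R$ are finite unions of points and intervals. We fix one such structure. Its members, and the functions whose graphs are members, are called *tame*.

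A profile is tame if its restriction to every bounded interval is tame. A schedule is tame if $h_j=h(j)$ for a tame function $h(t)$.

For concreteness the reader may take the structure generated by the exponential function and the restrictions of analytic functions to compact boxes [9]. All analytic, subanalytic and piecewise polynomial profiles are then tame. So are the schedules

$$h_*+c\,e^{-aj},\qquad h_*+c\,j^{-a},\qquad h_*+\frac{c}{\log(j+1)},\qquad h_*+\frac{c}{\log\log(j+2)}.$$

We use the following standard facts [9].

- **(T1)** Sets and functions obtained from tame ones by first-order formulas are tame. This includes suprema, limits and derivatives.
- **(T2)** A tame function of one variable is $C^1$ and monotone between finitely many break points. For a tame function of $(\lambda,t)$ and large $t$, the break points in $\lambda$ can be taken to be a fixed number of tame functions of $t$. Likewise, for large $t$ the sections of a tame planar set consist of a fixed number of intervals, possibly degenerate, with tame endpoints.
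- **(T3)** From a tame family of nonempty sets one can choose a point in each set, as a tame function of the parameter.

### 2.2 A Sufficient Condition on the Schedule

**Theorem 1** *Let the profile and the schedule be tame, with $h_j\to h_*\in(0,\infty)$. For every data set and every starting point, the sequence $\{\mathbf y_j\}$ converges to a stationary point $\mathbf y_*$ of $f_{h_*}$, and $f_{h_j}(\mathbf y_j)\to f_{h_*}(\mathbf y_*)$. If $f_{h_*}(\mathbf y_*)>0$, then*

$$\sum_{j=1}^\infty\|\mathbf y_{j+1}-\mathbf y_j\|<\infty. \tag{5}$$

The positivity condition is automatic for kernels with unbounded support. It also holds for a constant schedule started at a point of positive density, since by (4) the density values are then nondecreasing.

For a constant schedule, Theorem 1 thus contains the convergence guarantees of [21, 22] for analytic and subanalytic kernels. It also removes the smoothness assumption which [22] reports being unable to avoid. This by-product is close to known results for difference-of-convex algorithms [16]. The main advance is the changing bandwidth.

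When the limiting density has finitely many stationary points, convergence can be deduced more simply, by showing as in [17] that the steps tend to zero. Such finiteness was recently established for the normal kernel by Wang; see [2] for an account and an extension.

Other common kernels do not have this property. Take the triweight profile $(1-x)_+^3$, the four points $(\pm1,0),(0,\pm1)$, and $h^2=23/8$. With $q=\|\mathbf y\|^2$ and $p=15/8-q$, the density near the circle $q=3/8$ is proportional to $p^3+6pq$. Every point of that circle is a local maximum. Along a ridge of this kind nothing holds the iterates in place, so a vanishing perturbation could in principle move them indefinitely.

### 2.3 Staircase Schedules

Every tame schedule is eventually monotone, and one may ask whether monotonicity alone suffices. It does not, even for a kernel satisfying the assumptions of [22].

**Theorem 2** *There are a compactly supported, $C^1$, piecewise polynomial profile and a finite planar data set with the following property. For every $a\in(0,1/4)$ and every sufficiently large integer $j_0$, the nonincreasing schedule*

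$$h_j=(1-\sigma_j)^{-1/2},\qquad \sigma_j=2^{-\lfloor a\log_2(j+j_0)\rfloor}, \tag{6}$$

*tends to $1$, but $\{\mathbf y_j\}$ fails to converge for a nonempty open set of starting points.*

The number $\sigma_j$ is $(j+j_0)^{-a}$ rounded up to a power of two. Without the rounding, Theorem 1 gives convergence from every starting point.

In the example the density has a narrow U-shaped ridge with a peak on one arm. The width of the U is proportional to $\sigma_j$, while its length is fixed. A sudden halving of $\sigma_j$ leaves the iterate on the other arm, and it has to travel around the whole ridge to regain the peak.

### 2.4 Relation to Time Dependent Gradient Methods

Theorem 1 rests on a statement which does not involve kernels. Below, $\nabla$ always denotes the gradient with respect to $\mathbf y$.

**Theorem 3** *Let $Y\subset R^d$ be compact, convex and tame. Let $F(\mathbf y,t)$ be a tame function, defined for $\mathbf y$ in an open set containing $Y$ and for large $t$. Assume that $F$ and $\nabla F$ are jointly continuous, and that $\nabla F(\cdot,t)$ is bounded and Lipschitz on $Y$, uniformly in $t$. For points $\mathbf y_j\in Y$ put*

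$$\rho_j=\|\mathbf y_{j+1}-\mathbf y_j\|+\|\nabla F(\mathbf y_j,j)\|.$$

*If for some $\mu>0$ and all large $j$*

$$F(\mathbf y_{j+1},j)-F(\mathbf y_j,j)\ge\mu\rho_j^2, \tag{7}$$

*then the series $\sum_j\rho_j$ converges.*

When $F$ does not depend on $t$, this is a well known consequence of Kurdyka's form of the Łojasiewicz inequality [14]. In contrast to [4, 10, 13], no rate is assumed for the dependence on time.

Several ingredients of the proofs have earlier sources.

- Measuring height along a curve of points of smallest gradient goes back to [6, 14].
- Verifying an inequality along tame curves, in order to build a control function, is the method of [15].
- The integrability of the speed of a moving tame set underlies the analysis of sweeping processes in [7].
- The Moreau envelope is used as a potential for nonsmooth iterations in [8].

The height function of [6, 14] is not enough here. It is very steep at nearly stationary levels, where a small change of $t$ can undo all previous progress. The additional step is to replace it on those levels by a linear function, whose drift is controlled by comparing points on the same level.

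## 3 Applications

### 3.1 Changing Kernels, Weights and Data

Let the $i$-th data point follow a bounded tame path $\mathbf x_i(t)$ and carry its own profile $k_i(x,t)$, which absorbs its weight and its bandwidth. Assume that $k_i$ is jointly continuous, that it is tame when $x$ is restricted to a bounded interval, and that its value and slope at $x=0$ are bounded in $t$. At step $j$ the points $\mathbf x_i(j)$ are averaged with the weights $-\partial_xk_i(\|\mathbf y_j-\mathbf x_i(j)\|^2,j)$.

**Corollary 1** *If the sum of these weights stays bounded away from zero, the iterates converge along a path of finite length.*

Indeed, $f(\mathbf y,t)=\frac12\sum_ik_i(\|\mathbf y-\mathbf x_i(t)\|^2,t)$ satisfies (4). The positive density case in the proof of Theorem 1 applies unchanged, with $Y$ a closed ball containing $\mathbf y_1$ and the data paths. The corollary covers, for example, a gradual transition from one kernel shape to another.

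### 3.2 Vanishing Regularization

**Corollary 2** *Let $\phi$ and $\psi$ be tame functions on $R^d$ with Lipschitz gradients, the constant for $\phi$ being $L>0$. Let $\beta(t)$ be tame with limit zero, and let $0<\alpha<2/L$. Every bounded sequence*

$$\mathbf y_{j+1}=\mathbf y_j-\alpha\nabla(\phi+\beta(j)\psi)(\mathbf y_j)$$

*has finite length and converges to a stationary point of $\phi$.*

For large $j$ the usual descent lemma gives (7) with $F=-\phi-\beta\psi$. Theorem 3 then applies on a closed ball containing the sequence.

## 4 Discussion

For a tame kernel, a schedule of the usual closed forms with a finite positive limit can be chosen without regard to how quickly it settles. A schedule made of infinitely many constant stages has no such guarantee. Finitely many stages are harmless, since the schedule is then tame.

The results have several limits. Nothing is claimed for profiles which are not tame or which have infinite slope at the origin, nor for a bandwidth tending to zero. The limit is a stationary point, but need not be a mode. The proof gives no explicit rate. Finally, the profile in Theorem 2 is specially constructed, and we do not know whether a monotone schedule can fail for the biweight or the triweight kernel.

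## Appendix

### Proof of Theorem 1

*For a tame profile and a tame schedule with a finite positive limit, the iterates converge to a stationary point, along a path of finite length if the limiting density is positive.*

The iterates stay in the convex hull $Y$ of $\mathbf y_1$ and the data. By (T2) the schedule is eventually monotone, so $\sum_j|h_{j+1}-h_j|<\infty$. Since $k$ is Lipschitz, (4) gives

$$f_{h_{j+1}}(\mathbf y_{j+1})\ge f_{h_j}(\mathbf y_j)-C|h_{j+1}-h_j|$$

for a constant $C$. The bounded sequence $f_{h_j}(\mathbf y_j)$ therefore has a limit $f_*\ge0$.

**Positive density.** Suppose $f_*>0$. There is $\kappa>0$ such that, for every large $j$, one of the arguments $x=\|\mathbf y_j-\mathbf x_i\|^2/h_j^2$ has $k(x)\ge2\kappa$. Choose $X$ with $k(X)\le\kappa$. Then $x<X$, and (1) gives $g(x)\ge\kappa/X$. Hence for large $j$

$$w_0:=\kappa/X\le w_j\le W:=ng(0). \tag{A.1}$$

Write $f(\mathbf x,t)=f_{h(t)}(\mathbf x)$. The bound (4) is valid at every base point, so $f(\cdot,t)+\frac W2\|\cdot\|^2$ has a supporting affine function everywhere and is convex. Define the envelope

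$$F(\mathbf y,t)=\min_{\mathbf x}\left[f(\mathbf x,t)+W\|\mathbf x-\mathbf y\|^2\right]. \tag{A.2}$$

The bracket is $W$-strongly convex in $\mathbf x$ and has a unique minimizer $\boldsymbol\pi(\mathbf y,t)$. We have $F(\mathbf y,t)=W\|\mathbf y\|^2-S^*(2W\mathbf y)$, where $S^*$ is the convex conjugate of $S=f(\cdot,t)+W\|\cdot\|^2$. The conjugate of a $W$-strongly convex function has a $1/W$-Lipschitz gradient. Consequently $\nabla F=2W(\mathbf y-\boldsymbol\pi)$, and $\nabla F(\cdot,t)$ is $6W$-Lipschitz.

Since $f$ is nonnegative and uniformly bounded for large $t$, the distance $\|\mathbf y-\boldsymbol\pi\|$ is uniformly bounded. Thus $\nabla F$ is bounded, and for $\mathbf y$ in an open ball containing $Y$ the minimum in (A.2) may be taken over a fixed compact ball. Only the values of $k$ on a bounded interval are involved, so $F$ is tame there. For large $t$ the function $f$ is jointly continuous. By uniqueness of the minimizer, so are $\boldsymbol\pi$, $F$ and $\nabla F$.

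Strong convexity, used at $\mathbf x=\mathbf y_j$, gives

$$f(\mathbf y_j,j)\ge F(\mathbf y_j,j)+\frac1{8W}\|\nabla F(\mathbf y_j,j)\|^2. \tag{A.3}$$

Substituting (4) into (A.2) and using $w_j\le W$ gives

$$F(\mathbf y_{j+1},j)\ge f(\mathbf y_j,j)+\frac{w_0}2\|\mathbf y_{j+1}-\mathbf y_j\|^2. \tag{A.4}$$

Together (A.3) and (A.4) imply (7). Theorem 3 yields (5), and hence convergence.

**Vanishing density.** Suppose $f_*=0$. The arguments of $k$ are bounded, so $k$ has a smallest zero $X>0$. Put $r=h_*\sqrt X$. Then

$$\liminf_j\|\mathbf y_j-\mathbf x_i\|\ge r\qquad\text{for every } i. \tag{A.5}$$

If $w_j=0$ for all large $j$, the sequence is eventually constant. Otherwise consider the steps with $w_j>0$. Their normalized weights $p_i$ are supported on points within $h_j\sqrt X$ of $\mathbf y_j$, so

$$\sum_ip_i\|\mathbf y_{j+1}-\mathbf x_i\|^2\le h_j^2X-\|\mathbf y_{j+1}-\mathbf y_j\|^2.$$

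By (A.5) the steps tend to zero.

The iterate moves only when $w_j>0$. Thus every accumulation point is a limit of points $\mathbf y_{j+1}$ produced by such steps, and we may assume that their weights have a common support. The accumulation point lies in the convex hull of this support, at distance $r$ from each of its members.

The convex hull of a finite set contains at most one point equidistant from all its members. Indeed, the difference of two such points is both parallel and orthogonal to the affine hull. There are therefore finitely many accumulation points. Since the sequence is bounded and its steps tend to zero, it converges.

**The limit.** In both cases $w_j(\mathbf y_{j+1}-\mathbf y_j)\to\mathbf 0$. Along a subsequence the weights in (3) converge to numbers $b_i$, which by convexity of $k$ are admissible values of $g(\|\mathbf y_*-\mathbf x_i\|^2/h_*^2)$. Hence $\sum_ib_i(\mathbf x_i-\mathbf y_*)=\mathbf 0$. Finally, $f_*=f_{h_*}(\mathbf y_*)$ by continuity. ∎

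### Proof of Theorem 2

*For a suitable piecewise polynomial profile and planar data set, the schedule (6) produces nonconvergent sequences.*

**A spanning property.** Let $\mathbf y=(y^{(1)},y^{(2)})$ and $s=1-\sigma=h^{-2}$. For $\mathbf x\in R^2$ consider the polynomial in $(\mathbf y,\sigma)$

$$u_{\mathbf x}=s\|\mathbf y-\mathbf x\|^2-\|\mathbf x\|^2=s\|\mathbf y\|^2-2s\,\mathbf x^\top\mathbf y-\sigma\|\mathbf x\|^2. \tag{B.1}$$

Let $V_m$ be the span of all the powers $u_{\mathbf x}^m$. This space is finite dimensional, and its elements contain only monomials of degree at least $m$. Replacing $\mathbf x$ by its multiples shows that $V_m$ also contains each component of $u_{\mathbf x}^m$ that is homogeneous in $\mathbf x$.

For $0\le e\le m$ and $\mathbf x\ne\mathbf 0$, the component of degree $m+e$ is a nonzero multiple of $\sigma^e(\mathbf x^\top\mathbf y)^{m-e}$, plus terms divisible by $\sigma^{e+1}$. The powers $(\mathbf x^\top\mathbf y)^{m-e}$ span the forms of degree $m-e$ in $\mathbf y$. By downward induction on the exponent of $\sigma$, every monomial of degree at least three therefore lies in $\sum_{m\ge3}V_m$, modulo multiples of $\sigma^5$.

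Let $\mathcal P$ be the span of the monomials of degrees three to six. Finitely many $V_m$ suffice to represent $\mathcal P$. Choose nonzero points with distinct norms whose powers $u_{\mathbf x}^m$ span these spaces. This can be done one point at a time, because a proper subspace of $V_m$ contains $u_{\mathbf x}^m$ only for $\mathbf x$ in a proper algebraic set.

For each chosen $\mathbf x$ add three more points, on the rays through $-\mathbf x$, $\mathbf x^\perp$ and $-\mathbf x^\perp$, keeping all norms distinct and nonzero. Denote the resulting points by $\mathbf x_i$, in order of increasing norm, and put $u_i=u_{\mathbf x_i}$. We have shown:

$(*)$ *Modulo $\sigma^5$, every element of $\mathcal P$ is a sum $\sum_ip_i(u_i)$, where each polynomial $p_i(u)$ is divisible by $u^3$.*

**The profile.** There are positive numbers $A_i,B_i$ with

$$\sum_iA_i\mathbf x_i=\mathbf 0,\qquad\sum_iB_i\|\mathbf x_i\|^2\mathbf x_i=\mathbf 0,\qquad4\sum_iB_i\mathbf x_i\mathbf x_i^\top=\Big(\sum_iA_i\Big)\mathbf I. \tag{B.2}$$

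It suffices to solve (B.2) for each group of four points. The first two equations can be satisfied on each opposite pair, and the third by rescaling the $B_i$ of each pair.

By (B.1) and (B.2), the terms of degree at most two in $\sum_i(-A_iu_i+B_iu_i^2)$ do not involve $\mathbf y$. The remaining terms belong to $\mathcal P$ and can be canceled using $(*)$. We obtain polynomials $\kappa_i$, with $\kappa_i'(0)<0<\kappa_i''(0)$, such that $\sum_i\kappa_i(u_i)$ is independent of $\mathbf y$ modulo $\sigma^5$.

Choose $u_0>0$ so that $\kappa_i'<0<\kappa_i''$ on $[-u_0,u_0]$, and so that the intervals $I_i=[\|\mathbf x_i\|^2-u_0,\|\mathbf x_i\|^2+u_0]$ are disjoint subsets of $(0,\infty)$. Choose $r_0>0$ so that all $|u_i|\le u_0$ when $\|\mathbf y\|\le r_0$ and $|\sigma|\le r_0$.

We now insert a version of Rosenbrock's function [19],

$$\varphi(\tau,\xi)=-(\xi+1)^2-36(\tau-\xi^2)^2. \tag{B.3}$$

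Its only stationary point is the maximum $(1,-1)$, and $D=\{\varphi\ge-6\}$ is compact. Introduce the coordinates

$$\mathbf y=\big(\ell\tau,\ \sigma(\xi+3)\big). \tag{B.4}$$

Here $\ell\in(0,1)$ is fixed so that $D$ is mapped into $\|\mathbf y\|<r_0$ for all small $\sigma>0$. The polynomial

$$\sigma^4\varphi=-\sigma^2(y^{(2)}-2\sigma)^2-36\left(\sigma^2y^{(1)}/\ell-(y^{(2)}-3\sigma)^2\right)^2$$

belongs to $\mathcal P$. Add to the $\kappa_i$ its representation $(*)$, multiplied by a number $\eta>0$ small enough to preserve $\kappa_i'<0<\kappa_i''$ on $[-u_0,u_0]$.

Define $g(x)=-\kappa_i'(x-\|\mathbf x_i\|^2)/n_i$ on $I_i$. The positive integers $n_i$ are chosen successively so that all values on $I_i$ exceed all values on $I_{i+1}$. Extend $g$ continuously: constant before the first interval, linear between intervals, then linear down to zero and zero thereafter.

Then $k(x)=\int_x^\infty g$ is a profile of the required kind. Take $n_i$ copies of $\mathbf x_i$ as the data. For small $\sigma>0$ we have on $D$

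$$\frac2{h^2}f_h=c(\sigma)+\eta\sigma^4\varphi_\sigma,\qquad\varphi_\sigma=\varphi+\sigma Q(\tau,\xi,\sigma), \tag{B.5}$$

with polynomials $c$ and $Q$. In particular, $\varphi_\sigma\to\varphi$ in $C^1(D)$.

**One stage.** Since $\varphi(1,1)=-4$, we can choose $\gamma\in(0,1)$ such that on $E=\{\varphi\ge-\gamma\}$

$$\tau\ge\tfrac34,\qquad\xi<0<2\xi+3,\qquad\varphi(\tau,2\xi+3)\ge-5. \tag{B.6}$$

For all small $\sigma$ we have $|\varphi_\sigma-\varphi|\le\gamma/4$ on $D$. Moreover, the gradient of $\varphi_\sigma$ in $(\tau,\xi)$ is bounded away from zero on $D\cap\{\varphi\le-\gamma/2\}$, uniformly in $\sigma$.

Run the procedure with such a fixed $\sigma$, from a point with $\varphi\ge-5$. By (4), the density on each segment $[\mathbf y_j,\mathbf y_{j+1}]$ is at least its value at $\mathbf y_j$. The polygonal path therefore cannot reach the boundary of $D$.

Each step increases $f_h$ by at least $\|\nabla f_h\|^2/(2ng(0))$. By (B.4) and (B.5), a step from a point with $\varphi\le-\gamma/2$ thus increases $\varphi_\sigma$ by at least a constant times $\sigma^4$. Within $C\sigma^{-4}$ steps, where $C$ is independent of $\sigma$, an iterate has $\varphi>-\gamma/2$. All later iterates of the stage lie in $E$.

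**The schedule.** In (6), $\sigma$ is halved between stages. Every stage after the first lasts at least $\sigma^{-1/a}$ steps, which exceeds $C\sigma^{-4}$ when $j_0$ is large. Start in the open set $\{\varphi>-\gamma/2\}$, so that the first stage ends in $E$.

Halving $\sigma$ changes the coordinates of a point from $(\tau,\xi)$ to $(\tau,2\xi+3)$. By (B.6) and induction, every later stage starts with $\xi>0$ and $\varphi\ge-5$, and ends in $E$, where $\xi<0$ and $\tau\ge3/4$.

In between, the path crosses $\xi=0$ inside $D$. There $36\tau^2\le5$, so an endpoint of the crossing segment has $\tau<1/2$. The first coordinate of $\mathbf y_j$ is thus infinitely often below $\ell/2$ and infinitely often at least $3\ell/4$. ∎

### Proof of Theorem 3

*Under the stated assumptions on $F$, the ascent condition (7) implies that $\sum_j\rho_j$ converges.*

We may assume $\mu\le1$. Let $L\ge1$ be a Lipschitz constant for $\nabla F(\cdot,t)$. All assertions below concern sufficiently large $t$.

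**Negligible functions.** Call a nonnegative function of $t$ *negligible* if it is tame and integrable near infinity. By (T2) it is then eventually nonincreasing, and its values at the integers are summable. If $a(t)$ is a bounded tame function or curve, its coordinates are eventually monotone. Hence $\|a'\|$ is negligible, and

$$\|a(\tau)-a(t)\|\le\|a'(t)\|\qquad t\le\tau\le t+1. \tag{C.1}$$

The symbol $e(t)$ denotes a negligible function which may change from line to line, but never depends on the point considered.

**Lemma** *Let $u(\zeta,t)\ge0$ be a tame function on a tame set. Suppose that $u(\zeta(t),t)$ is negligible for every tame curve $(\zeta(t),t)$ in this set. Then $u(\zeta,t)\le e(t)$ for all $\zeta$ and all large $t$, with a single negligible $e$.*

To prove it, let $e(t)=\sup_\zeta\min\{u(\zeta,t),1\}$, the supremum of the empty set being zero. This tame function is eventually zero or eventually positive. In the second case (T3) provides a tame curve with $u(\zeta(t),t)\ge e(t)/2$. So $e$ is negligible in both cases. In particular $e<1$ eventually, and then $u\le e$.

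**The time derivative.** Along a tame curve $\mathbf y(t)$ in $Y$, both $\mathbf y(t)$ and $F(\mathbf y(t),t)$ are eventually $C^1$. By the joint continuity of $\nabla F$,

$$F(\mathbf y(t+\delta),t+\delta)-F(\mathbf y(t),t+\delta)=\delta\,\nabla F(\mathbf y(t),t)^\top\mathbf y'(t)+o(\delta).$$

Therefore $\partial_tF$ exists along the curve, and

$$\frac d{dt}F(\mathbf y(t),t)=\nabla F^\top\mathbf y'+\partial_tF. \tag{C.2}$$

It follows that $\partial_tF$ exists on all of $Y$ for large $t$. Otherwise (T3) would give a tame curve along which it does not exist.

**A height function.** For a level $\lambda$ in the interval $I_t=F(Y,t)$, let

$$m(\lambda,t)=\min\{\|\nabla F(\mathbf y,t)\|:\ \mathbf y\in Y,\ F(\mathbf y,t)=\lambda\}.$$

Let $\boldsymbol\chi(\lambda,t)$ be a tame choice of minimizer. For real $\lambda$ define

$$\Phi(\lambda,t)=\int_{I_t\cap(-\infty,\lambda]}\|\partial_\lambda\boldsymbol\chi(\lambda',t)\|_1\,d\lambda'.$$

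By (T2) this integral is a sum of a bounded number of increments of monotone coordinates of $\boldsymbol\chi$. Thus $\Phi$ is tame, and $0\le\Phi\le B$ for a constant $B$. It is nondecreasing and absolutely continuous in $\lambda$. Differentiating $F(\boldsymbol\chi(\lambda,t),t)=\lambda$ shows that

$$\partial_\lambda\Phi\ge1/m\qquad\text{at all but finitely many points of } I_t. \tag{C.3}$$

**Three speed estimates.** There is a negligible $v(t)\ge t^{-2}$ with the following properties, for all $\mathbf y,\tilde{\mathbf y}\in Y$.

(a) $\|\nabla F(\mathbf y,\tau)-\nabla F(\mathbf y,t)\|\le v(t)$ for $t\le\tau\le t+1$.

(b) Some $\mathbf x\in Y$ satisfies $\|\mathbf x-\mathbf y\|\le v(t)$ and

$$\Phi(F(\mathbf x,t),t)\le\Phi(F(\mathbf y,t+1),t+1)+v(t).$$

(c) If $F(\mathbf y,t)=F(\tilde{\mathbf y},t)$, then

$$|\partial_tF(\mathbf y,t)-\partial_tF(\tilde{\mathbf y},t)|\le v(t)\left(\|\nabla F(\mathbf y,t)\|+\|\nabla F(\tilde{\mathbf y},t)\|+t^{-2}\right).$$

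By the Lemma, each property needs to be checked only along tame curves.

For (a), put $a(t)=\nabla F(\mathbf y(t),t)$. Comparing with the gradient at $(\mathbf y(\tau),\tau)$ and using (C.1) bounds the left side by $L\|\mathbf y'(t)\|+\|a'(t)\|$.

For (b), apply the Lemma to

$$\inf_{\mathbf x\in Y}\Big(\|\mathbf x-\mathbf y\|+\big|\Phi(F(\mathbf x,t),t)-\Phi(F(\mathbf y,t+1),t+1)\big|\Big).$$

Along a curve put $a(t)=\Phi(F(\mathbf y(t),t+1),t+1)$. The choice $\mathbf x=\mathbf y(t-1)$ bounds the infimum by $\|\mathbf y'(t-1)\|+|a'(t-1)|$. Adding $t^{-2}$ to the uniform bound allows for an infimum that is not attained.

For (c), differentiate the equality of the two values using (C.2). The ratio of the left side to the expression in parentheses is at most $\|\mathbf y'\|+\|\tilde{\mathbf y}'\|$.

**The potential.** Having fixed $v$, put

$$M=4L^2/\mu,\qquad\varepsilon(t)=Mv(t),\qquad A_t=\{\lambda\in I_t:\ m(\lambda,t)\le\varepsilon(t)\}.$$

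The set $A_t$ of nearly stationary levels is compact, and by (C.3) its length is at most $B\varepsilon(t)$. By (T2) it consists of a fixed number $N\ge0$ of disjoint intervals $[a_i(t),b_i(t)]$ with tame $C^1$ endpoints. Enlarge it downward to

$$\hat A_t=\bigcup_i\,[a_i(t)-\varepsilon(t)^2,\ b_i(t)],$$

and define

$$\Phi_1(\lambda,t)=\int_{(-\infty,\lambda]\setminus\hat A_t}\partial_\lambda\Phi(\lambda',t)\,d\lambda',\qquad\Phi_2(\lambda,t)=\frac{\operatorname{length}\big(A_t\cap(-\infty,\lambda]\big)}{\varepsilon(t)}.$$

Both functions are nondecreasing in $\lambda$ and take values in $[0,B]$. The potential is

$$U(\mathbf y,t)=\Phi_1(F(\mathbf y,t),t)+\Phi_2(F(\mathbf y,t),t). \tag{C.4}$$

Consider one step, and abbreviate $t=j$, $\mathbf y=\mathbf y_j$, $\mathbf z=\mathbf y_{j+1}$, $\rho=\rho_j$, $v=v(t)$ and $\varepsilon=\varepsilon(t)$. Put

$$\lambda_0=F(\mathbf y,t),\qquad\lambda_1=F(\mathbf z,t),\qquad\lambda_2=\lambda_1-Lv(\rho+v).$$

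By (7), $\lambda_1\ge\lambda_0+\mu\rho^2$. On the segment $[\mathbf y,\mathbf z]$ we have $\|\nabla F(\cdot,t)\|\le L\rho$, and $F(\cdot,t)$ takes every value between $\lambda_0$ and $\lambda_1$. Therefore

$$m(\cdot,t)\le L\rho\qquad\text{on }[\lambda_0,\lambda_1]. \tag{C.5}$$

**Advancing time in the first term.** For $\theta\ge0$ let $\Theta_t(\theta)$ be the length of $[0,\theta]\setminus\Phi(\hat A_t,t)$, and put $\Theta_t(\theta)=0$ for $\theta<0$. A change of variable gives $\Phi_1(\lambda,t)=\Theta_t(\Phi(\lambda,t))$.

The function $\Theta_t$ is nondecreasing and $1$-Lipschitz. The set $\Phi(\hat A_t,t)$ is a union of $N$ intervals with bounded tame endpoints, so (C.1) gives $|\Theta_{t+1}-\Theta_t|\le e(t)$.

Apply (b) to $\mathbf z$. Since $\|\nabla F(\mathbf z,t)\|\le L\rho$, the resulting point $\mathbf x$ has $F(\mathbf x,t)\ge\lambda_2$. Hence

$$\Phi_1(F(\mathbf z,t+1),t+1)\ge\Phi_1(\lambda_2,t)-e(t). \tag{C.6}$$

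**Advancing time in the second term.** For a variable time $\tau$ put

$$G_i(\mathbf x,\tau)=\frac{F(\mathbf x,\tau)-a_i(\tau)}{\varepsilon(\tau)},\qquad l_i(\tau)=\frac{b_i(\tau)-a_i(\tau)}{\varepsilon(\tau)}\le B.$$

Then

$$\Phi_2(F(\mathbf x,\tau),\tau)=\sum_i\min\{\max\{G_i,0\},\,l_i\}. \tag{C.7}$$

We claim that whenever $F(\mathbf x,\tau)\in[a_i(\tau),b_i(\tau)]$,

$$|\partial_\tau G_i(\mathbf x,\tau)|\le\frac{\|\nabla F(\mathbf x,\tau)\|}M+e(\tau). \tag{C.8}$$

First consider points which also satisfy $\|\nabla F\|\le\varepsilon(\tau)$. Along a tame curve of such points $G_i$ is bounded, and (C.2) gives

$$|\partial_\tau G_i|\le\left|\frac d{d\tau}G_i(\mathbf x(\tau),\tau)\right|+\|\mathbf x'(\tau)\|.$$

By the Lemma, $|\partial_\tau G_i|\le e(\tau)$ at all these points.

For a general $\mathbf x$, the definition of $A_\tau$ provides such a point $\tilde{\mathbf x}$ on the same level. Because the two values of $F$ agree,

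$$\partial_\tau G_i(\mathbf x,\tau)-\partial_\tau G_i(\tilde{\mathbf x},\tau)=\frac{\partial_\tau F(\mathbf x,\tau)-\partial_\tau F(\tilde{\mathbf x},\tau)}{\varepsilon(\tau)}.$$

By (c), the absolute value of this difference is at most $(\|\nabla F(\mathbf x,\tau)\|+2\varepsilon(\tau))/M$. This proves (C.8).

Now fix $\mathbf x=\mathbf z$. The function (C.7) is continuous and piecewise $C^1$ in $\tau$. At each time $F(\mathbf z,\tau)$ belongs to at most one of the intervals. The other summands equal $0$ or $l_i$, and $|l_i'|$ is negligible. By (a), $\|\nabla F(\mathbf z,\tau)\|\le L\rho+v$ on $[t,t+1]$. Integrating over this interval gives

$$\Phi_2(F(\mathbf z,t+1),t+1)\ge\Phi_2(\lambda_1,t)-\frac{L\rho}M-e(t). \tag{C.9}$$

**The gain of one step.** Since $L/M=\mu/(4L)$, adding (C.6) and (C.9) yields

$$U(\mathbf z,t+1)-U(\mathbf y,t)\ge\Gamma-\frac{\mu\rho}{4L}-e(t), \tag{C.10}$$

where

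$$\Gamma=\big[\Phi_1(\lambda_2,t)-\Phi_1(\lambda_0,t)\big]+\big[\Phi_2(\lambda_1,t)-\Phi_2(\lambda_0,t)\big].$$

Suppose first that $\rho\le\varepsilon$. Then $\lambda_0\in A_t$, and $\lambda_2\ge\lambda_0-2L\varepsilon^2/M\ge\lambda_0-\varepsilon^2$. The interval $[\lambda_0-\varepsilon^2,\lambda_0]$ lies in $\hat A_t$, so $\Phi_1(\cdot,t)$ is constant on it. Thus $\Gamma\ge0\ge\mu\rho/(2L)-\varepsilon$.

Suppose next that $\rho>\varepsilon$. Then $Lv(\rho+v)\le2L\rho^2/M\le\mu\rho^2/2$. The interval $J=[\lambda_0,\lambda_0+\mu\rho^2/2]$ is therefore contained in $[\lambda_0,\lambda_2]\subset[\lambda_0,\lambda_1]$.

- On $J\setminus\hat A_t$, (C.3) and (C.5) give $\partial_\lambda\Phi_1\ge1/(L\rho)$ almost everywhere.
- On $J\cap A_t$, we have $\partial_\lambda\Phi_2=1/\varepsilon\ge1/(L\rho)$ almost everywhere.
- The rest of $J$ has length at most $N\varepsilon^2$.

It follows that

$$\Gamma\ge\frac{\mu\rho^2/2-N\varepsilon^2}{L\rho}\ge\frac{\mu\rho}{2L}-N\varepsilon.$$

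Since $\varepsilon$ is negligible, in both cases (C.10) gives

$$U(\mathbf y_{j+1},j+1)-U(\mathbf y_j,j)\ge\frac{\mu}{4L}\rho_j-e(j). \tag{C.11}$$

The potential takes values in $[0,2B]$, and $\sum_je(j)$ converges. Summing (C.11) over all large $j$ completes the proof. ∎
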